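# A short proof of the asymptotic efficiency of AIC in semiparametric regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Shi and Tsai (1999) showed that AIC is asymptotically efficient for the joint choice of explanatory variables and spline knots in a partially linear model. Their theorem assumes iid errors with twelve moments, model dimensions of smaller order than the sample size $n$, a summability condition on the knot sets, and a minimal risk of larger order than $1/n$. We give a short, self-contained proof. An exact identity reduces the theorem to a bound on one martingale for each model, and that bound comes from the binomial theorem and Hölder's inequality. No inequality for quadratic forms is quoted, and no smoothness or boundedness of the regression function is needed. With one additional truncation, eight moments suffice.

*Keywords:* AIC; Asymptotic efficiency; Martingale; Partially linear model; Regression spline

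## 1. Introduction

A regression model is often chosen in order to estimate the mean response, whether or not any candidate is correct. A selection criterion is then called asymptotically efficient if the risk of the selected model, divided by the smallest risk among the candidates, tends to one in probability. Shibata (1981) gave conditions under which the criterion of Akaike (1973), AIC, is efficient in linear regression with normal errors.

For errors that are not normal, the standard argument is due to Li (1987), who treated $C_p$ and related criteria. The criterion is expanded around the risk, and each remainder is shown to be uniformly negligible by a union bound and the inequalities of Whittle (1960) for linear and quadratic forms. Shao (1997) and Flynn et al. (2013) build on this argument, and it is the simplest earlier approach known to us. Baraud (2000) obtained nonasymptotic risk bounds under moment conditions, using a moment inequality for empirical processes.

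For semiparametric models, Shi and Tsai (1999, Theorem 1) proved in the same manner that AIC can select variables and spline knots efficiently at the same time. Their proof lists five uniform limits and reduces them to three. Two of these rest on Whittle's inequalities. The third controls a Taylor remainder through a uniform bound on the risks, which calls for conditions on the true design matrix and on the nonparametric component.

In this paper we prove their theorem with fewer steps and more elementary tools. First, an exact identity for AIC takes the place of the expansion. Every error term in it is already a multiple of the risk, so the bound on the risks and the conditions behind it are not needed. Second, the linear and quadratic error terms are kept together as a single martingale. The squared norm of its $i$th increment is at most a constant times the risk at the $i$th design point, and a short induction adds these bounds up. This replaces both of Whittle's inequalities.

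Several ingredients are borrowed. The union bound is Li's, and we follow Shi and Tsai in writing AIC as a product and in using the summability condition. Our lemma is the martingale inequality of Rio (2009) with a cruder constant, proved as there by adding one increment at a time. The martingale structure of a quadratic form is also well known; see Bai and Silverstein (2010, Lemma B.26) and Ziemann (2025). Chen (2014) applies Rio's inequality to the diagonal of a quadratic form and handles the rest by decoupling. Our contribution is the short route from these ideas to the theorem.

We fix the notation in Section 2, state the results in Section 3, and discuss their scope in Section 4. Appendices A and B contain the entire proof of the Shi–Tsai theorem. Appendices C and D concern extensions only.

## 2. The semiparametric selection problem

### 2.1. The data-generating model

The observations satisfy

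$$Y=\mu+\varepsilon,\qquad \mu=X_0\beta_0+h_0,$$

where $X_0$ is a design matrix and $h_0=(h_0(T_1),\dots,h_0(T_n))'$ holds the values of an unknown function. The errors $\varepsilon_1,\dots,\varepsilon_n$ are iid from a fixed distribution with mean zero and variance $\sigma_0^2>0$. As in the proof of Shi and Tsai, the design and the candidate family are treated as nonrandom. Both may depend on $n$.

### 2.2. The candidate models

A candidate $\lambda=(\lambda_1,\lambda_2)$ belongs to a finite family $\Lambda\subseteq\Lambda_1\times\Lambda_2$. The index $\lambda_1$ determines an $n\times p$ matrix $X(\lambda)$ of explanatory variables. The knot set $\lambda_2$ determines an $n\times N$ matrix $\Pi(\lambda)$ of centered B-spline values. Let $H=H(\lambda)$ be the orthogonal projection onto the column space of $(X(\lambda),\Pi(\lambda))$, so that $HY$ is the least squares fit. Put

$$d=\operatorname{tr}(H),\qquad b=(I-H)\mu,\qquad S=\|(I-H)Y\|^2 .$$

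We omit the argument $\lambda$ when it is clear. The loss and the risk are

$$U_n(\lambda)=\frac{\|HY-\mu\|^2}{n}=\frac{\|b\|^2+\varepsilon'H\varepsilon}{n},\qquad L_n(\lambda)=E\,U_n(\lambda)=\frac{\|b\|^2+\sigma_0^2d}{n}. \tag{2.1}$$

### 2.3. The selection rule

Let $\lambda^*$ minimize $L_n$ over $\Lambda$, and let $\hat\lambda$ minimize

$$\mathrm{AIC}(\lambda)=n\{\log(S/n)+1\}+2(d+1).$$

Equivalently, $\hat\lambda$ minimizes $S\exp(2d/n)$.

## 3. The efficiency of the selected model

We use three assumptions. They concern the rank, the size and the number of the candidates.

**Assumption 1.** For each $\lambda\in\Lambda$, the matrix $(X(\lambda),\Pi(\lambda))$ has full column rank, so that $d=p+N$.

**Assumption 2.** The cardinality $|\Lambda_1|$ is bounded, and $\max_{\lambda\in\Lambda}d(\lambda)/n\to0$.

**Assumption 3.** $\sum_{\lambda_2\in\Lambda_2}N(\lambda_2)^{-3}<\infty$. When $\Lambda_2$ varies with $n$, this means that for each $\eta>0$ there is an integer $K$, independent of $n$, such that deleting at most $K$ terms leaves a sum below $\eta$.

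Assumption 3 is stated in the form in which Shi and Tsai use it in their Appendix C. The weaker reading, that the sums are merely bounded in $n$, is covered by Theorem 2 below.

**Theorem 1.** *Suppose that Assumptions 1–3 hold, $E\varepsilon_1^{12}<\infty$ and $\min_{\lambda\in\Lambda}nL_n(\lambda)\to\infty$. Then, with no further condition on $\mu$,*

$$L_n(\hat\lambda)/L_n(\lambda^*)-1=o_p(1).$$

**Proof.** See Appendix A.

This contains Theorem 1 of Shi and Tsai (1999), whether or not any candidate has the correct parametric part. Assumption 1 is their rank condition, together with the invertibility of $\Pi'\Pi$ that their formulas presuppose. Assumption 2 holds in their setting because $\Lambda_1$ is a fixed finite set and $N\le m+k_n$, where $m$ is the spline degree and the number of available knots satisfies $k_n/n\to0$. We do not need their conditions that $k_n\to\infty$, that $X_0'X_0/n$ is bounded, and that $h_0$ is differentiable.

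The proof uses one auxiliary fact. Write $\|Z\|_q=(E|Z|^q)^{1/q}$.

**Lemma.** *Let $q\ge4$ be an even integer and $c$ a constant. If $D_1,\dots,D_k$ are martingale differences with finite $q$th moments, then*

$$\Big\|c+\sum_{i=1}^kD_i\Big\|_q^2\le c^2+2^q\sum_{i=1}^k\|D_i\|_q^2 .$$

**Proof.** See Appendix B.

Efficiency in terms of the loss, which is Corollary 2 of Shi and Tsai, requires no new estimate.

**Corollary 1.** *Under the conditions of Theorem 1, $U_n(\hat\lambda)/\min_\lambda U_n(\lambda)-1=o_p(1)$.*

**Proof.** Take $\sigma_0=1$. By (2.1), $n(U_n-L_n)=\varepsilon'H\varepsilon-d$. The argument for (A.2), with $b$ replaced by zero, bounds the sixth moment of this variable by $Cd^3\le C(nL_n)^3$. The union bound in (A.3) then gives $\max_\lambda|U_n/L_n-1|=o_p(1)$, and Theorem 1 applies. ∎

The same identity also handles other penalties. For a sequence $\gamma_n\ge2$, let $\bar L_n(\lambda)=L_n(\lambda)+(\gamma_n-2)\sigma_0^2d/n$.

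**Corollary 2.** *Suppose that the conditions of Theorem 1 hold and $\gamma_n\max_\lambda d/n\to0$. Let $\bar\lambda$ minimize $n\log S+a_n(\lambda)$, where $\max_\lambda|a_n(\lambda)/(\gamma_nd)-1|\to0$. Then*

$$\bar L_n(\bar\lambda)/\min_\lambda\bar L_n(\lambda)-1=o_p(1).$$

**Proof.** See Appendix C.

For $\gamma_n=2$ we have $\bar L_n=L_n$. This case covers AICC, FPE and GCV, whose penalties are, up to terms free of $\lambda$,

$$\frac{2nd(n-1)}{(n-2)(n-d-2)},\qquad n\log\frac{n+d}{n-d},\qquad -2n\log\Big(1-\frac dn\Big).$$

The choice $a_n=\gamma_nd$ gives the first part of Theorem 2 of Shi and Tsai, with $k_n\gamma_n/n\to0$ in place of $k_n\gamma_n^2/n\to0$.

Finally, a slightly longer argument relaxes two of the hypotheses.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold, $\sup_n\sum_{\lambda_2\in\Lambda_2}N(\lambda_2)^{-3}<\infty$, $E\varepsilon_1^8<\infty$ and $\min_\lambda nL_n(\lambda)\to\infty$. Then $L_n(\hat\lambda)/L_n(\lambda^*)-1=o_p(1)$.*

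**Proof.** See Appendix D.

## 4. Discussion

Splines play no part in the proofs, which apply to any family of orthogonal projections. Assumption 1 serves only to identify the penalty and to give $d\ge N$. This is useful because a complete set of centered B-splines sums to zero, so that one column is redundant. The rank is then $p+N-1$ for every model, which changes neither the minimizer of AIC nor, for $p\ge1$, the inequality $d\ge N$.

The comparison in Appendix A is uniform over $\Lambda$. Hence it also applies when a stepwise knot search visits only a data-dependent subfamily of $\Lambda$. Under the conditions of either theorem, AIC is then efficient relative to the best model visited.

For general projections, a variance calculation alone could not replace the higher moment bound. To see this, let $r\in\{3,4\}$ and $\mu=0$, and let the errors be standardized Student variables with $2r$ degrees of freedom. Split $n=k+2k^r$ coordinates into one block of size $k$ and $k^{r-1}$ blocks of size $2k$. Take the projections onto these blocks as candidates, and let $k\to\infty$.

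Since $P(\varepsilon_1^2>5k)\ge ck^{-r}$ for some $c>0$, with probability at least $1-e^{-2c}$ some large block contains an error with $\varepsilon_i^2>5k$. In the notation of Appendix A, that block has $W/R>3/2$, whereas the small block has $W/R=o_p(1)$. By (A.4), AIC selects a model with twice the minimal risk, with probability bounded away from zero. For $r=3$ this happens although $\sum d^{-3}\to0$ and the fourth moment is finite. For $r=4$ the sum is bounded and all moments of order below eight are finite, so the exponent eight in Theorem 2 cannot be lowered for general projections. Particular spline families may need fewer moments.

## Appendix A. The proof of Theorem 1

Dividing $Y$ by $\sigma_0$ changes neither $\hat\lambda$ nor the risk ratio, so assume $\sigma_0=1$. The letter $C$ denotes constants that depend only on the error distribution. For each model, put

$$R=nL_n=\|b\|^2+d,\qquad W=\varepsilon'H\varepsilon-d-2b'\varepsilon .$$

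Expanding $S=\|b+(I-H)\varepsilon\|^2$ gives

$$S=\|\varepsilon\|^2+R-2d-W. \tag{A.1}$$

*Step 1: $W/R$ is uniformly small.* We have

$$W=\sum_{i=1}^n\{H_{ii}(\varepsilon_i^2-1)+2\varepsilon_iV_i\},\qquad V_i=-b_i+\sum_{j<i}H_{ij}\varepsilon_j .$$

Since $V_i$ depends only on $\varepsilon_1,\dots,\varepsilon_{i-1}$, the terms in braces are martingale differences, and $\|\varepsilon_iV_i\|_6=\|\varepsilon_i\|_6\|V_i\|_6$. Since $H$ is an orthogonal projection, $H_{ii}^2\le\sum_jH_{ij}^2=H_{ii}$. Apply the Lemma with $q=6$, first to $V_i$ and then to $W$, using $E\varepsilon_1^{12}<\infty$:

$$\|V_i\|_6^2\le b_i^2+CH_{ii},\qquad \|W\|_6^2\le C\sum_{i=1}^n(b_i^2+H_{ii})=CR. \tag{A.2}$$

For any $\delta>0$, Markov's inequality now yields

$$P\Big(\max_\lambda\frac{|W|}{R}>\delta\Big)\le\frac{C}{\delta^6}\sum_{\lambda}R^{-3}\le\frac{C|\Lambda_1|}{\delta^6}\Big\{\frac{K}{(\min_\lambda R)^3}+\eta\Big\}, \tag{A.3}$$

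where the last step uses $R\ge d\ge N$ and Assumption 3. Letting $n\to\infty$ and then $\eta\to0$ shows that $\max_\lambda|W|/R=o_p(1)$.

*Step 2: AIC orders the models almost as $R$ does.* Put $x=2d/n$. By (A.1),

$$Se^{x}=\|\varepsilon\|^2+\rho R,\qquad \rho=e^x\Big[1-\frac WR+\frac{2d}{R}\Big\{\frac{\|\varepsilon\|^2}{n}\cdot\frac{1-e^{-x}}{x}-1\Big\}\Big]. \tag{A.4}$$

Here $d\le R$, $\max_\lambda x\to0$ by Assumption 2, and $\|\varepsilon\|^2/n\to1$ in probability by the law of large numbers. With Step 1, this gives $\Delta=\max_\lambda|\rho-1|=o_p(1)$.

The model $\hat\lambda$ minimizes $Se^x$, and $\|\varepsilon\|^2$ does not depend on $\lambda$. Hence $\hat\lambda$ minimizes $\rho R$. On the event $\Delta<1$, whose probability tends to one,

$$1\le\frac{L_n(\hat\lambda)}{L_n(\lambda^*)}=\frac{R(\hat\lambda)}{R(\lambda^*)}\le\frac{1+\Delta}{1-\Delta}. \qquad ∎$$

## Appendix B. The proof of the Lemma

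Let $Z=c+\sum_{i<k}D_i$, $z=\|Z\|_q$ and $y=\|D_k\|_q$. In the binomial expansion of $E(Z+D_k)^q$, the term $E(Z^{q-1}D_k)$ vanishes. For $2\le j\le q$, Hölder's inequality gives

$$|E(Z^{q-j}D_k^j)|\le z^{q-j}y^j\le z^{q-2}y^2+y^q,$$

where the second bound follows by considering $y\le z$ and $y>z$. The binomial coefficients sum to $2^q$, and $q/2$ is an integer not less than 2. Therefore

$$E(Z+D_k)^q\le z^q+2^q(z^{q-2}y^2+y^q)\le(z^2+2^qy^2)^{q/2}.$$

Thus $\|Z+D_k\|_q^2\le\|Z\|_q^2+2^q\|D_k\|_q^2$, and induction on $k$ completes the proof. ∎

## Appendix C. The proof of Corollary 2

Take $\sigma_0=1$, and put $x=a_n/n$ and $\bar R=n\bar L_n=R+(\gamma_n-2)d$. For large $n$, all the $x$ are positive, and $\max_\lambda x\to0$. By (A.1), $Se^x=\|\varepsilon\|^2+\bar\rho\bar R$, where

$$\bar\rho=e^x\Big[1-\frac W{\bar R}+\frac{\gamma_nd}{\bar R}\Big\{\frac{\|\varepsilon\|^2}{n}\cdot\frac{a_n}{\gamma_nd}\cdot\frac{1-e^{-x}}{x}-1\Big\}\Big].$$

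We have $\bar R\ge R$ and $\bar R\ge(\gamma_n-1)d\ge\gamma_nd/2$. Step 1 of Appendix A therefore gives $\max_\lambda|\bar\rho-1|=o_p(1)$. Since $\bar\lambda$ minimizes $\bar\rho\bar R$, the conclusion follows as in Step 2. ∎

## Appendix D. The proof of Theorem 2

Only Step 1 of Appendix A needs to be changed. We use the truncation method of Fuk and Nagaev (1971). A closely related bound for the upper tail of $\varepsilon'H\varepsilon$ is given by Baraud (2000).

Now $\sum_\lambda R^{-3}$ is bounded and $\min_\lambda R\to\infty$. It is therefore enough to show, for each fixed $\delta>0$, that $P(|W|>2\delta R)=o(R^{-3})$ uniformly in $\lambda$. Constants below may depend on $\delta$. Write

$$W=\sum_i\xi_i+B,\qquad \xi_i=H_{ii}(\varepsilon_i^2-1),\qquad B=2\sum_i\varepsilon_iV_i .$$

The term $B$ contains no squared errors. Two applications of the Lemma with $q=8$ thus give $\|B\|_8^2\le CR$, as in (A.2). Hence $P(|B|>\delta R)\le CR^{-4}$.

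Let $t=\delta R/8$ and $\zeta=\varepsilon_1^2-1$. Since $0\le H_{ii}\le1$, $\sum_iH_{ii}\le R$ and $E\zeta^4<\infty$,

$$P\big(\max_i|\xi_i|>t\big)\le Rt^{-4}E\big[\zeta^4\,1\{|\zeta|>t\}\big]=o(R^{-3}). \tag{D.1}$$

The variables $\tilde\xi_i=\min(\xi_i,t)$ are independent, with $E\tilde\xi_i\le0$ and $\sum_iE\tilde\xi_i^2\le CR$. For $R>1$ put $u=4\log R/(\delta R)$, so that $e^{ut}=R^{1/2}$. The inequality $e^v\le1+v+v^2e^{\max(v,0)}$ gives $E\exp(u\tilde\xi_i)\le\exp(u^2R^{1/2}E\tilde\xi_i^2)$. Consequently,

$$P\Big(\sum_i\tilde\xi_i>\delta R\Big)\le\exp(-u\delta R+Cu^2R^{3/2})\le CR^{-4}.$$

The same bound holds for the variables $\min(-\xi_i,t)$. Outside the event in (D.1), neither truncation has any effect. Hence $P(|\sum_i\xi_i|>\delta R)=o(R^{-3})$. All these bounds depend on the model only through $R$, so they are uniform in $\lambda$. ∎

## References

Akaike, H., 1973. Information theory and an extension of the maximum likelihood principle. In: Petrov, B.N., Csaki, F. (Eds.), 2nd Internat. Symp. on Information Theory. Akademiai Kiado, Budapest, pp. 267–281.

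Bai, Z.D., Silverstein, J.W., 2010. Spectral Analysis of Large Dimensional Random Matrices, 2nd ed. Springer, New York.

Baraud, Y., 2000. Model selection for regression on a fixed design. Probab. Theory Related Fields 117, 467–493.

Chen, X., 2014. A note on moment inequality for quadratic forms. arXiv:1404.1406.

Flynn, C.J., Hurvich, C.M., Simonoff, J.S., 2013. Efficiency for regularization parameter selection in penalized likelihood estimation of misspecified models. J. Amer. Statist. Assoc. 108, 1031–1043.

Fuk, D.Kh., Nagaev, S.V., 1971. Probability inequalities for sums of independent random variables. Theory Probab. Appl. 16, 643–660.

Li, K.C., 1987. Asymptotic optimality for $C_p$, $C_L$, cross-validation and generalized cross-validation: discrete index set. Ann. Statist. 15, 958–975.

Rio, E., 2009. Moment inequalities for sums of dependent random variables under projective conditions. J. Theoret. Probab. 22, 146–163.

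Shao, J., 1997. An asymptotic theory for linear model selection. Statistica Sinica 7, 221–242.

Shi, P., Tsai, C.L., 1999. Semiparametric regression model selections. J. Statist. Plann. Inference 77, 119–139.

Shibata, R., 1981. An optimal selection of regression variables. Biometrika 68, 45–54.

Whittle, P., 1960. Bounds for the moments of linear and quadratic forms in independent variables. Theory Probab. Appl. 5, 302–305.

Ziemann, I., 2025. An elementary proof of the Hanson–Wright inequality. arXiv:2509.00881.
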